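# How Tough Is Variance Alignment to Beat? Tight Round Bounds for Covariance-Based Data Selection in Linear CLIP

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variance Alignment Score (VAS) ranks training samples by a quadratic form, and its dynamic variant recomputes that form from the surviving data. We determine how far any rotation-invariant method of this kind can go with $\tau$ rounds of covariance computation. We use the linear contrastive model behind VAS in latent dimension $r$, with an infinite pool of perfectly matched pairs, an exact teacher and a known symmetric test distribution. Performance is a normalized alignment, which determines the pairwise zero-shot advantage over chance up to a logarithm.

Against the best selection keeping a fixed fraction $p\le 1/2$ of the pool, the optimal worst-case ratio for isotropic test data is $\Theta(r^{1/(2^{\tau+2}-2)})$. For general test data it is $r^{1/(2e_\tau)}$ up to $\mathrm{poly}(\tau,\log r)$ factors, where $e_\tau=\tau+O(\log\tau)$ is the value of an explicit linear program. The lower bounds allow any output size, and the matching filters keep a fraction $p/2$. Lower bounds with smaller exponents hold without rotation invariance, for filters that make a limited number of approximate covariance queries and keep a constant fraction of the data.

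## 1 Introduction

Data selection for image-text pretraining usually assigns a score to each sample and keeps the best ones. Wang et al. (2024a) make the score depend on a distribution. Their VAS is $z^\top Tz$, where $z$ is the embedding of a sample and $T$ is a test covariance. Their dynamic variant, VAS-D, replaces $T$ by the covariance of the current selection and updates it over $\tau$ rounds.

With a perfect teacher and prior, their theory shows that VAS has no regret beyond sampling noise. This guarantee concerns a test loss that is linear in the learned matrix. Classification accuracy, which motivates that loss, is unchanged by rescaling the matrix and is hurt by large eigenvalues in irrelevant directions. We ask how much of the guarantee can be carried over to accuracy, by VAS or by any better score built from covariances.

The most relevant impossibility result is that of Ayed and Hayou (2023), who show that pruning by one fixed score can leave an error that does not vanish. It does not cover scores that are recomputed from the selected data. We quantify what each recomputation is worth.

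Specifically, we study rotation-invariant filters with $\tau$ rounds, in the linear model with clean pairs, an exact teacher and infinite data. The table gives the smallest worst-case factor by which they fall short of the best selection of a fixed fraction $p$, measured in normalized alignment.

| Test data | $\tau=0$ | $\tau=1$ | $\tau=2$ | General $\tau$ |
|---|---|---|---|---|
| Isotropic | $r^{1/2}$ | $r^{1/6}$ | $r^{1/14}$ | $r^{1/(2^{\tau+2}-2)}$ |
| General | $r^{1/2}$ | $r^{1/6}$ | $r^{3/26}$ | $r^{1/(2e_\tau)}$ |

The first row is tight up to constants depending on $p$, and the second up to $\mathrm{poly}(\tau,\log r)$. The filters attaining these rates keep a fraction $p/2$ and use fractional powers of the covariance (Sec. 4).

In particular, for every fixed $\tau$ there is a two-class task on which half of the pool gives accuracy $1/2+\Omega(1)$, while every such filter gives $1/2+o(1)$ as $r\to\infty$ (Sec. 5).

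## 2 Related Works

**Data selection for contrastive learning.** Our learner is the linear one of Nakada et al. (2023), as used by Wang et al. (2024a). NormSim (Wang et al., 2024b) generalizes VAS, and its quadratic case is analyzed under the same linear loss. Joshi et al. (2024) select data to preserve the cross-covariance. Pareek et al. (2025) quantify the gain from filtering mismatched pairs. Our lower bounds apply even when no pair is mismatched.

**Spectral filtering.** Removing samples with a large quadratic score is a standard idea from robust statistics (Diakonikolas et al., 2016; Dong et al., 2019). The closest algorithm to ours is the Schatten packing method of Jambulapati et al. (2020). It scores by matrix powers and, for fixed odd Schatten index and fixed accuracy, takes logarithmically many iterations. We change the power in every round. For the Frobenius norm, this gives a constant factor in $\log_2\log r+O(1)$ rounds.

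**Lower bounds on adaptivity.** Instances that reveal one layer per round appear in distributed computing (Kuhn et al., 2016) and submodular maximization (Balkanski and Singer, 2018). Hiding structure from statistical queries by a random rotation follows Diakonikolas et al. (2017). We use both ideas. To our knowledge, the covariance construction and the exact exponents below are new.

## 3 Problem Setup

**Data and training.** A pair is $x^v=G_v^*z+\xi^v$ and $x^l=G_l^*z+\xi^l$. Here $z\in\mathbb R^r$ is a unit vector, $G_v^*,G_l^*$ have orthonormal columns, and the noises are independent standard Gaussians. The teacher reveals $z$. The pool $\mu$ and the test distribution are laws of $z$, both symmetric under $z\mapsto -z$. The test covariance is $T$.

A *selection* is an even measurable function $w$ from the sphere to $[0,1]$, giving the probability of keeping each sample. We identify sets with their indicators and write

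$$|w|=\mathbb E_\mu w,\qquad M(w)=\mathbb E_\mu[w\,zz^\top],\qquad v(z)=z^\top Tz,\qquad V(w)=\langle T,M(w)\rangle .$$

Thus $v$ is VAS. With infinite data, training with the regularized linear loss returns a positive multiple of $G_v^*M(w)G_l^{*\top}$ (Wang et al., 2024a, Lemma A.1).

**Goal and metric.** Let $\mathrm{Acc}(w)$ be the probability that this model scores a test image higher with its own caption than with an independent test caption. This is the zero-one version of their test loss. Define

$$A(w)=\frac{V(w)}{\|M(w)\|_F},\qquad \mathrm{OPT}=\sup_{|g|\ge p}A(g),$$

with $A(w)=0$ if $|w|=0$. The normalization is that of kernel-target alignment (Cristianini et al., 2001). Throughout, $p\in(0,1/2]$ is fixed and $m=\tau+1$. The constants $c,C$ are absolute, and $C_p$ depends only on $p$.

**Filters.** Call a function *admissible* if it is invariant under every orthogonal map that preserves the test distribution and commutes with all matrices received so far. A possibly randomized *$\tau$-round filter* knows the test distribution and works as follows.

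- In each of $\tau$ rounds, it submits any number of admissible selections $w$ and receives the matrices $M(w)$.
- At any time, it may compute pool averages of admissible scalar functions for free. Quantiles and top-$N$ cutoffs with random tie-breaking are therefore free.
- It outputs an admissible selection.

VAS and NormSim with the true test distribution use zero rounds. VAS with the pool as prior uses one, and VAS-D with $\tau$ steps uses $\tau$. Greedy removal in $\tau$ batches for A- or V-optimal design also uses $\tau$. Methods that compare individual pool samples, such as clustering, are outside this class.

## 4 Data Filtering Strategy

### 4.1 Fractional Power Scores

Let $q_i=2-2^{-i}$. For a positive semidefinite $M$, define

$$\mathrm{pen}_i(z;M)=\frac{z^\top M^{q_i/2}z}{\|M^{q_i/2}\|_F},$$

with value zero if $M=0$. The powers are $1/2,\,3/4,\,7/8,\dots$. Removing samples with large $\mathrm{pen}_i$ turns a bound on $\operatorname{Tr}M^{q_i}$ into a bound on $\operatorname{Tr}M^{q_{i+1}}$ for the survivors. The rounds thus move from the trace, which is at most one, toward the Frobenius norm.

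### 4.2 Main Strategy

**Algorithm 1 (isotropic test data).**

- **Step 1.** In parallel for $\varepsilon=2^i/\sqrt r$ with $0\le i\le\lceil\log_2\sqrt r\rceil$, let $S_0$ be the whole sphere. For $0\le j<\tau$, set
$$S_{j+1}=\{z\in S_j:\ \mathrm{pen}_j(z;M(S_j))\le 2^{\tau-j+1}\varepsilon\}.$$
- **Step 2.** Let $\hat\varepsilon$ be the smallest value with $|S_\tau|\ge p/2$, and call that set $F$. Output $F$, thinned uniformly to size $p/2$.

Put $f_\tau=2^{\tau+1}-1$ and $\beta_F=64\hat\varepsilon^{\,1-1/f_\tau}$.

**Algorithm 2 (general test data).** Let $\bar V=\mathbb E_\mu v$. We assume $\bar V>0$, since otherwise $\mathrm{OPT}=0$.

- **Step 1.** Put $v_i=2^ip\bar V/(2\sqrt r)$, and let $J$ be least with $v_{J-1}\ge\bar V$. Form the strata $\{v_i\le v<2v_i\}$ for $0\le i<J$, dropping the upper limit in the last one.
- **Step 2.1.** Run Algorithm 1. In parallel, for each stratum $S_0$ and each $\theta=4Jm^22^{-l}/\bar V$ with $0\le l\le\log_2(\sqrt r/p)$, set for $0\le j<\tau$
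$$S_{j+1}=\{z\in S_j:\ \mathrm{pen}_i(z;M(S_j))\le\theta\,v(z)\ \text{ for all }0\le i\le j\}.$$
- **Step 2.2.** In the run on stratum $i$, put $n_j=\theta V(S_j)$, $\omega=1/(\theta v_i)$ and
$$\beta_t=\min_{0\le s\le t}\Big(\omega^{2^{s-t}}\prod_{j=s}^t n_j^{2^{j-t}}\Big)^{1/q_{t-s}}.$$
Choose the run and the $t\le\tau$ that maximize $V(S_t)/(\beta_t+\beta_F)$. Output $S_t\cup F$, thinned uniformly to size $p/2$.

Both algorithms are $\tau$-round filters and compute at most $C_p\log^2(2r)$ covariances per round.

**Relation to VAS-D.** VAS-D keeps the samples that agree most with the current covariance. Our filters treat that agreement as a cost, and Algorithm 2 keeps a sample only if its VAS is large compared with that cost.

## 5 Theoretical Interpretation

### 5.1 Theoretical Setup

Let $e_\tau$ be the minimum of $h+u_\tau$ over real $h$ and $0=u_0\le u_1\le\dots\le u_\tau$, subject to

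$$\kappa_{s,t}:=\sum_{j=s}^t2^{j-s}(1-u_t+u_j)\le h\qquad(0\le s\le t\le\tau).\tag{1}$$

On a logarithmic scale, $u_j$ records how much total VAS has been discarded after $j$ rounds. Lemma A.1 shows that $e_0=1$, $e_1=3$, $e_2=13/3$, and

$$\tau+1\le e_\tau\le\min\{f_\tau,\ \tau+\log_2(\tau+1)+3\}.\tag{2}$$

### 5.2 Guarantees and Lower Bounds

Full proofs are in Appendix A. **We first connect alignment to accuracy.**

**Lemma 5.1 (Intuition behind the normalization).** For every selection with $|w|>0$,

$$c\,A(w)\le\mathrm{Acc}(w)-\tfrac12\le C\,A(w)\log\frac{e}{A(w)},$$

where the right side is zero if $A(w)=0$.

**We now give the exact value of a round.**

**Theorem 5.2 (Isotropic test data).** For all $r\ge1$ and $\tau\ge0$:

(a) If $T=I/r$, Algorithm 1 achieves $A(w)\ge \frac p{256}\,r^{-1/(2f_\tau)}\,\mathrm{OPT}$ on every pool.

(b) For the uniform test distribution, there is a pool on which every $\tau$-round filter has $A(w)\le128\,r^{-1/(2f_\tau)}\,\mathrm{OPT}$.

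**Theorem 5.3 (Main).** For all $r\ge1$ and $\tau\ge0$:

(a) On every instance, Algorithm 2 achieves
$$A(w)\ge\frac{r^{-1/(2e_\tau)}}{C_p\,m^2\log(2r)}\,\mathrm{OPT}.$$

(b) For a test distribution on two antipodal points, there is a pool with $\mathrm{OPT}\ge1/4$ on which every $\tau$-round filter has
$$A(w)\le C\,m^4\,r^{-1/(2e_\tau)}.$$

*Proof sketch.* ① Each $\beta_t$ bounds $\|M(S_t)\|_F$. If all these bounds are too large, the logarithms of the $n_j$ give a feasible point of (1) with value below $e_\tau$.

② Conversely, a feasible point of (1) specifies a pool with $\tau+1$ bad types of samples and one good type. Each bad type has a large eigenvalue in an irrelevant direction.

③ The types are balanced so that each round exposes only one bad type. The last bad type is therefore kept at the same rate as the good one. ∎

For isotropic test data, a constant factor thus takes $\log_2\log r+O(1)$ rounds, and no fewer. For general test data, a polylogarithmic factor takes $\Theta(\log r/\log\log r)$ rounds. On the pool of Theorem 5.3(b), VAS has zero regret in the linear loss, yet for fixed $\tau$ its accuracy tends to $1/2$.

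The hard pools have exactly repeated eigenvalues, which an invariant filter cannot separate. The next result shows that the obstruction persists for arbitrary scores if the covariances are slightly inaccurate.

**Theorem 5.4 (Arbitrary scores).** Let $r=r_0^b$ for integers $r_0\ge2$ and $b\ge6$. Consider a possibly randomized procedure that knows the test distribution and submits fewer than $r^{1/b}$ arbitrary selections over $\tau$ rounds. It receives each $M(w)$ up to Frobenius error $10r^{-1+2/b}$ and has no other access to the pool.

There are an instance and valid answers such that, with probability at least $0.95$, its output has $|w|<p/2$ or

$$A(w)\le C_p\,m^4\,r^{-1/(2be_\tau)}\,\mathrm{OPT}.$$

For the uniform test distribution, the same holds with the bound $C_p\,r^{-1/(2bf_\tau)}\,\mathrm{OPT}$.

## 6 Conclusion

We determined, for every number of rounds, the best exponent that rotation-invariant covariance filters can achieve in the linear model behind VAS. Fractional power scores attain it.

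The results are worst-case and asymptotic, and we ran no experiments. They do not cover softmax training. The upper bounds assume matched pairs and keep half of the comparator's budget, and we do not claim that the exponents in Theorem 5.4 are optimal.

## A Detailed proofs

### A.1 The exponent

**Lemma A.1.** We have $e_0=1$, $e_1=3$, $e_2=13/3$, and (2) holds.

*Proof.* Since $\kappa_{t,t}=1$, we have $h\ge1$ and $e_0=1$. Put $U_t=h+u_t$. For $t\ge1$, the constraint $\kappa_{0,t}\le h$ reads

$$(2^t-1)U_t\ge2^{t+1}-1+\sum_{j=1}^{t-1}2^jU_j .$$

Hence $U_1\ge3$ and $U_2\ge13/3$. Both are attained by $h=3$, $u_1=0$, $u_2=4/3$. Since $\sum_{j=1}^{t-1}2^j(j+2)=t2^t-2$, induction gives $U_t\ge t+2$ for $t\ge1$.

The point $u=0$, $h=f_\tau$ is feasible. Finally, take $u_j=(1+1/m)j$. With $L=t-s$,

$$\kappa_{s,t}=L+1-\frac{2^{L+1}-L-2}{m}\le L+2-\frac{2^L}m\le\log_2m+2,$$

and $u_\tau\le\tau+1$. ∎

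### A.2 Proof of Lemma 5.1

Let $W=M(w)/\|M(w)\|_F$, and work in a basis where $W=\operatorname{diag}(d_i)$. Then $\mathrm{Acc}(w)=\Pr(Y>0)$ for

$$Y=(z+\xi)^\top W(\zeta+\xi'),\qquad \zeta=(z-z')/\sqrt2 .$$

Here $z,z'$ are test latents, $\xi,\xi'$ are standard Gaussians, and all four are independent. For $s>0$, put

$$B=sW(I+s^2W^2)^{-1},\qquad H=s^2W^2(I+s^2W^2)^{-1},\qquad \phi(s)=\prod_i(1+s^2d_i^2)^{-1/2}.$$

Gaussian integration in each coordinate gives

$$\operatorname{Im}\mathbb Ee^{isY}=\phi(s)\,\mathbb E\big[e^{-(z^\top Hz+\zeta^\top H\zeta)/2}\sin(z^\top B\zeta)\big].\tag{3}$$

Define

$$x=\frac{z^\top Bz}{\sqrt2},\quad x'=\frac{z'^\top Bz'}{\sqrt2},\quad \chi=\frac{z^\top Bz'}{\sqrt2},\quad y=\frac{z^\top Hz'}2,\quad \delta=\frac{z^\top Hz-z'^\top Hz'}4,$$

and let $\bar x=(x+x')/2$. Since $0\preceq B\preceq I/2$ and $0\preceq H\preceq I$, we have $0\le x,x'\le8^{-1/2}$, $|\chi|\le\bar x$, $|y|\le1/2$ and $|\delta|\le1/4$.

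Averaging over the sign of $z'$ turns the bracket in (3) into

$$K e^{-\delta}(\sin x\cos\chi-\tanh y\cos x\sin\chi),\qquad K=e^{-(z^\top Hz+z'^\top Hz')/2}\cosh y\in[e^{-1},1].$$

Now average over swapping $z$ and $z'$, which fixes $K$. The first term lies between $0.71K\bar x$ and $1.29K\bar x$. The second has absolute value at most $K\cosh(\frac14)\tanh(\frac12)\bar x\le0.48K\bar x$. So (3) is within absolute constant factors of $\phi(s)\langle T,B\rangle$.

For a continuous random variable, the Gil-Pelaez formula states that $\Pr(Y>0)-\frac12=\frac1\pi\int_0^\infty s^{-1}\operatorname{Im}\mathbb Ee^{isY}ds$. Therefore

$$\mathrm{Acc}(w)-\tfrac12\asymp\sum_{i:\,d_i>0}T_{ii}d_i\int_0^\infty\frac{\phi(s)}{1+s^2d_i^2}\,ds .$$

Because $\sum d_i^2=1$, the integrand lies between $e^{-3s^2/2}$ and $(1+s^2)^{-1/2}(1+s^2d_i^2)^{-1}$. Splitting at $1$ and $1/d_i$, the integral lies between a positive constant and $\frac32+\log(1/d_i)$.

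Finally, $\sum T_{ii}=1$ and $\sum T_{ii}d_i=A(w)$. This gives the lower bound, and concavity of $x\log(e/x)$ gives the upper bound. ∎

### A.3 Upper bounds

The Löwner–Heinz theorem states that $0\preceq M'\preceq M$ implies $M'^\alpha\preceq M^\alpha$ for $0<\alpha\le1$. Note that $q_{i+1}=1+q_i/2$. So for $S'\subseteq S$, with $M'=M(S')$ and $M=M(S)$,

$$\operatorname{Tr}M'^{\,q_{i+1}}\le\langle M',M^{q_i/2}\rangle=\mathbb E[1_{S'}\,\mathrm{pen}_i(z;M)]\,(\operatorname{Tr}M^{q_i})^{1/2}.\tag{4}$$

For every selection $g$, Cauchy–Schwarz gives

$$\mathbb E[g\,\mathrm{pen}_i(z;M)]\le\|M(g)\|_F.\tag{5}$$

We also use $\|M\|_F\le(\operatorname{Tr}M^{q_i})^{1/q_i}$ and $|g|/\sqrt r\le\|M(g)\|_F\le|g|$.

**Proof of Theorem 5.2(a).** Start from $\operatorname{Tr}M(S_0)=1$ and iterate (4). Since $\sum_{i\ge0}(i+2)2^{-i}=6$,

$$\operatorname{Tr}M(S_\tau)^{q_\tau}\le64\,\varepsilon^{2-2^{1-\tau}},\qquad\text{so}\qquad\|M(S_\tau)\|_F\le64\,\varepsilon^{1-1/f_\tau}.$$

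Fix $g$ with $|g|\ge p$ and put $\varepsilon_g=\|M(g)\|_F/|g|$. The grid contains some $\varepsilon\in[\varepsilon_g,2\varepsilon_g]$. In that run, (5) and Markov's inequality show that step $j$ removes at most $2^{j-\tau-1}|g|$ of the mass of $g$. These losses sum to at most $|g|/2$.

Hence $F$ exists and $\hat\varepsilon\le2\varepsilon_g$. Since $\hat\varepsilon\ge r^{-1/2}$,

$$\|M(F)\|_F\le\beta_F\le128\,r^{1/(2f_\tau)}\varepsilon_g.\tag{6}$$

This holds for every $T$. If $T=I/r$, then $A(g)=1/(r\varepsilon_g)$ and $A(F)\ge p/(2r\beta_F)$. Uniform thinning preserves $A$. ∎

**Proof of Theorem 5.3(a).** *The bounds $\beta_t$ are valid.* In every run, $\operatorname{Tr}M(S_s)\le V(S_s)/v_i=\omega n_s$. For $s\le j<\tau$, (4) gives

$$\operatorname{Tr}M(S_{j+1})^{q_{j+1-s}}\le n_{j+1}\big(\operatorname{Tr}M(S_j)^{q_{j-s}}\big)^{1/2}.$$

Iterating shows that $\|M(S_t)\|_F\le\beta_t$. Thus $A(S_t\cup F)\ge V(S_t)/(\beta_t+\beta_F)$, and it suffices to find one good candidate. Every stratum also satisfies $V(S_0)\le2v_i$, the last because $v_{J-1}\ge\bar V$. So $\omega n_0\le2$.

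*Choosing a run.* Since $A(1)\ge\bar V$, it suffices to compete with selections $g$ having $|g|\ge p$ and $A(g)\ge\bar V$. Put $N=\|M(g)\|_F\ge p/\sqrt r$. Then $V(g)\ge2v_0$ and $A(g)\le\bar V\sqrt r/p$.

Samples with $v<v_0$ contribute at most $V(g)/2$ to $V(g)$. So some stratum has $V(g1_{S_0})\ge V(g)/(2J)$. Take that stratum and a grid value

$$4Jm^2/A(g)\le\theta\le8Jm^2/A(g).$$

Then $\theta V(g1_{S_0})\ge2m^2N$. A sample that fails a test has $\theta v<\mathrm{pen}_i$, so by (5) each test lowers this quantity by at most $N$. There are at most $m^2$ tests. Hence

$$n_0\ge\dots\ge n_\tau\ge N.$$

*Applying the linear program.* Let $R=\min_t\beta_t/n_t$. If $R>1$, put $h=\log_R\omega$ and $u_j=\log_R(n_0/n_j)$. For all $s\le t$,

$$(Rn_t)^{q_{t-s}}\le\omega^{2^{s-t}}\prod_{j=s}^tn_j^{2^{j-t}}.$$

Take logarithms and use $q_{t-s}=\sum_{j=s}^t2^{j-t}$. The result is exactly $\kappa_{s,t}\le h$. So $(h,u)$ is feasible, and

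$$R^{e_\tau}\le R^{h+u_\tau}=\omega n_0/n_\tau\le2\sqrt r/p.$$

The bound $R^{e_\tau}\le2\sqrt r/p$ also holds if $R\le1$. For the minimizing $t$, (6) and $n_t\ge N$ give

$$\frac{V(S_t)}{\beta_t+\beta_F}\ge\frac1{\theta\,(R+128r^{1/(2f_\tau)}/p)}.$$

The claim follows from $f_\tau\ge e_\tau$ and $J\le C_p\log(2r)$. ∎

### A.4 Pools that reveal one type per round

**Types.** Fix $1=\pi_0>\dots>\pi_{\tau+1}>\pi_{\tau+2}=0$ and put $\nu_j=\pi_j-\pi_{j+1}$. We mix types $j=0,\dots,\tau+1$ with weights $\nu_j$, and call type $\tau+1$ *good*.

Type $j$ has a diagonal covariance $\Sigma_j$ of trace one. Its samples have coordinates $\pm\sqrt{(\Sigma_j)_{ii}}$ with independent uniform signs. To *put mass $x$ on a set $E$* of coordinates means to add $x/|E|$ to each diagonal entry in $E$.

**Chains.** A chain consists of levels $0\le s\le t\le\tau$, a height $\lambda>0$, and disjoint nonempty coordinate sets $C_s,\dots,C_{t+1}$. Their sizes $k_j$ must satisfy $k_{t+1}=1$ and

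$$\pi_sk_{s+1}\le\nu_sk_s,\qquad \pi_{j-1}k_{j+1}\le\nu_jk_j\quad(s<j\le t).\tag{7}$$

Set $a_{t+1}=a_{t+2}=0$. For $j=t,\dots,\max(s-1,0)$, define $a_j$ and $\bar a_j$ by

$$\nu_ja_j+\pi_{j+2}(a_{j+1}-a_{j+2})=\lambda k_{j+1},\qquad \bar a_j=\lambda k_{j+1}/\nu_j.\tag{8}$$

Set $a_{-1}=\bar a_{-1}=0$.

We claim that $0\le a_{j+1}\le a_j\le\bar a_j$ for $s\le j\le t$. This is clear for $j=t$. For $j<t$, (7) says that $\lambda k_{j+1}\ge\pi_j\bar a_{j+1}$, so by downward induction

$$\nu_j\bar a_j\ge\nu_ja_j\ge(\pi_j-\pi_{j+2})\bar a_{j+1}\ge\nu_ja_{j+1}.$$

Similarly, $\lambda k_s\ge\pi_s\bar a_s$ gives $0\le a_{s-1}\le\bar a_{s-1}$.

On this chain, type $j$ puts:

1. mass $a_i-a_{i+1}$ on $C_i$, for $s\le i\le\min(j-1,t)$;
2. mass $a_j$ on $C_{j+1}$, if $s-1\le j\le t$;
3. enough mass on the whole chain to bring its total to $\max(a_{s-1},a_s)$.

For every type $j\ge s$, the first two items total $a_s$, so the third item is the same for all these types. The restriction of the good type to the chain has

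$$\text{trace}\le\max(\bar a_{s-1},\bar a_s),\qquad\text{Frobenius norm}\le\frac{\bar a_{s-1}}{\sqrt{k_s}}+\sum_{j=s}^t\frac{\bar a_j}{\sqrt{k_j}}.\tag{9}$$

A pool may use several disjoint chains. The remaining coordinates form *fixed cells*, on each of which all types put the same mass. We may also mix in a *filler* type, which puts all its mass on one fixed cell.

**Symmetries.** Let $\mathcal P_j$ be the partition consisting of the fixed cells and, for each chain, the sets $C_i$ with $i<j$ and the *tail* $\bigcup_{i\ge j}C_i$. Let $\Gamma_j$ be the product of the orthogonal groups of its cells. Then $\Gamma_{j+1}\subseteq\Gamma_j$.

**Lemma A.2.** Let $0\le j\le\tau$ and let $w$ be $\Gamma_j$-invariant. Then $w$ has a constant value $w_i$ on each type $i$, these values satisfy $w_j=\dots=w_{\tau+1}$, and $M(w)$ commutes with $\Gamma_{j+1}$. If $\Gamma_0$ preserves the test distribution, the output of every $\tau$-round filter is $\Gamma_\tau$-invariant.

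*Proof.* The value $w(z)$ depends only on the norms of $z$ on the cells of $\mathcal P_j$. These norms are constant within a type, and by construction they agree across all types $i\ge j$.

It follows that $M(w)$ is a linear combination of the filler covariance, the $\Sigma_i$ with $i<j$, and $\sum_{i\ge j}\nu_i\Sigma_i$. We show that each of these is scalar on every cell of $\mathcal P_{j+1}$. Only the tails need checking, and item 3 is uniform, so we may ignore it.

Types $i<j$ then put no mass on such a tail. On a set $C_l$ in the tail, so that $l\ge j+1$, the types $i\ge j$ put weighted mass

$$\nu_{l-1}a_{l-1}+\pi_{l+1}(a_l-a_{l+1})=\lambda k_l,$$

by (8). Every diagonal entry on the tail is therefore $\lambda$.

For the last claim, suppose all matrices received in the first $j$ rounds commute with $\Gamma_j$. Then every admissible selection is $\Gamma_j$-invariant, so the next answers commute with $\Gamma_{j+1}$. Induction completes the proof. ∎

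### A.5 Lower bounds

If the pool equals the test distribution, then $A(w)\le\|T\|_F=\mathrm{OPT}$ for all $w$. We use this *trivial pool* when $r$ is too small for the constructions.

**Proof of Theorem 5.2(b).** Let $f=f_\tau$ and $Q=\lfloor r^{1/(2f)}/64\rfloor$. If $Q=0$, use the trivial pool. Otherwise $Q\ge r^{1/(2f)}/128$.

Take $\nu_j=2^{j-\tau-2}$ for $j\le\tau$, so that the good type has weight at least $1/2$. Use one chain with

$$s=0,\qquad t=\tau,\qquad\lambda=2Q/\sqrt r,\qquad\sqrt{k_j}=Qk_{j+1}/\nu_j^2.$$

Then $k_{j+1}\le\nu_jk_j/2$, which implies (7). Since $\sum_{j=0}^\tau2^j(\tau-j+2)=3f-\tau-1$,

$$\sqrt{k_0}=Q^f4^{3f-\tau-1}\le\sqrt r/4.$$

The chain therefore uses at most $r/8$ coordinates. By (9), the good type has trace at most $1/8$ on it, and Frobenius norm at most $\sum_{j\le\tau}\lambda\nu_j/Q\le r^{-1/2}$.

Put the remaining mass of every type on one fixed cell containing all other coordinates. Then $\|\Sigma_{\tau+1}\|_F\le2/\sqrt r$.

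Each bad type has $\|\nu_j\Sigma_j\|_F\ge\lambda$. For $j=\tau$, this is (8). For $j<\tau$, (8) gives

$$\nu_ja_j\ge\lambda k_{j+1}-\bar a_{j+1}\ge\lambda k_{j+1}/2\ge\lambda\sqrt{k_{j+1}}.$$

In particular, the good type differs from all bad types and can be selected alone. Hence $\mathrm{OPT}\ge1/(2\sqrt r)$.

A $\Gamma_\tau$-invariant $w$ has $w_\tau=w_{\tau+1}$. So $\|M(w)\|_F\ge\lambda\max_{j\le\tau}w_j\ge\lambda|w|$, and

$$A(w)\le\frac1{r\lambda}=\frac1{2Q\sqrt r}\le\frac{\mathrm{OPT}}Q.$$

By Lemma A.2, this covers every $\tau$-round filter. ∎

**Proof of Theorem 5.3(b).** Let the test distribution be uniform on the two unit vectors along one *task coordinate*. Let $(h,u)$ be optimal in (1), put $u_{\tau+1}=u_\tau$, and define $Q$ by $Q^{2e_\tau}=r/(10m)$. By (2), $Q\ge r^{1/(2e_\tau)}/\sqrt{10}$. If $Q\le144m^3$, use the trivial pool.

*Weights.* Put $\pi_j=(1-\frac1{2m})^jQ^{-u_j}$ for $j\le\tau+1$. Then

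$$\tfrac12Q^{-u_j}\le\pi_j\le Q^{-u_j},\qquad\nu_j\ge\frac{\pi_j}{2m}\ge\frac{Q^{-u_j}}{4m}.$$

*Chains.* We build one chain for each $t=0,\dots,\tau$. Put $x_{t+1}=1$ and $x_j=Q^{\kappa_{j,t}}$ for $0\le j\le t$. Then

$$x_j=Q^{1-u_t+u_j}x_{j+1}^2\le Q^h,\qquad x_t=Q.$$

Let $s\ge0$ be least such that $x_j\ge8m\,x_{j+1}$ for all $s\le j\le t$. Since $Q\ge8m$, we have $s\le t$. Set

$$k_j=\lceil x_j^2\rceil\le2x_j^2,\qquad\lambda=\ell\pi_t,\qquad\ell=\frac{Q^{1-h}}{144m^3}.$$

Condition (7) holds because

$$\frac{\nu_sk_s}{\pi_sk_{s+1}}\ge\frac{x_s^2}{4m\,x_{s+1}^2}\ge1,\qquad
\frac{\nu_jk_j}{\pi_{j-1}k_{j+1}}\ge\frac{Q^{u_{j-1}-u_j}x_j^2}{8m\,x_{j+1}^2}=\frac{x_{j-1}}{8m\,x_j}\ge1\quad(s<j\le t).$$

Let $\sigma=8m\ell/Q=Q^{-h}/(18m^2)$. For $\max(s-1,0)\le j\le t$, we have $\bar a_j\le\sigma x_j$. If $s\ge1$, minimality of $s$ gives $x_{s-1}<8m\,x_s$.

By (9), the good type thus has trace at most $\sigma Q^h$ and Frobenius norm at most $9m\sigma$ on this chain. Over all $m$ chains, these sum to at most $1/2$ and $Q^{-h}/2$ respectively.

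*Remaining coordinates.* The chains and the task coordinate use at most $4mQ^{2h}+1\le r/2$ coordinates. Let $P$ consist of the others. The fixed cells are $P$ and the task coordinate.

Every type puts mass $Q^{-h}/2$ on the task coordinate and its remaining mass on $P$. Unit mass on $P$ has Frobenius norm at most $\sqrt{2/r}\le Q^{-e_\tau}/2$. Hence $\|\Sigma_{\tau+1}\|_F\le Q^{-h}$. The pool is half this mixture and half filler on $P$.

*The comparator.* By (8) for chain $t$, each bad type satisfies $\|\nu_t\Sigma_t\|_F\ge\ell\pi_t$. Since $\ell>Q^{-h}$, it differs from the good type. Let $g$ keep the good type and the filler. Then $|g|\ge1/2$. Using $e_\tau=h+u_\tau$,

$$A(g)\ge\frac{\pi_{\tau+1}Q^{-h}/2}{\pi_{\tau+1}Q^{-h}+Q^{-e_\tau}/2}\ge\frac14.$$

*The filter.* Let $w$ be $\Gamma_\tau$-invariant, and put $\Lambda=\max_{t\le\tau}w_t\pi_t$. Since $w_\tau=w_{\tau+1}$, we have $\sum_jw_j\nu_j\le m\Lambda$. Therefore $2V(w)\le m\Lambda Q^{-h}/2$, while $2\|M(w)\|_F\ge\ell\Lambda$. This gives $A(w)\le72m^4/Q$, and Lemma A.2 finishes the proof. ∎

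### A.6 Proof of Theorem 5.4

Take either construction from A.5 in dimension $r_0$. If it is the trivial pool, use the trivial pool in dimension $r$ instead.

**Enlarging the instance.** Let $D=r/r_0$. Replace each random sign by an independent uniform unit vector $\vartheta_i\in\mathbb R^D$, and enlarge the cells and groups accordingly. Take the test distribution to be uniform on the sphere of the task block, or on the whole sphere in the isotropic case.

All covariances are tensored with $I_D/D$. So Lemma A.2 and the ratios proved in A.5 still hold. The comparator satisfies $A(g)\ge\|T\|_F/4$. Every $\Gamma_\tau$-invariant selection has alignment at most $A(g)/L$, where $L=Q$ in the isotropic case and $L=Q/(288m^4)$ in the general case.

**Ideal answers.** Rotate the pool by $U=U_0\cdots U_\tau$, where the $U_j$ are independent and Haar distributed on $\Gamma_j$. This preserves the test distribution. Below, $M_\mu$ refers to the unrotated pool.

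Let $w$ be a query in round $j+1$, or the output if $j=\tau$. Put $\tilde w(z)=w(U_0\cdots U_{j-1}z)$, and let $\bar w$ be its average over $\Gamma_j$. Define the ideal answer to be $UM_\mu(\bar w)U^\top$.

By Lemma A.2, the factors $U_{j+1},\dots,U_\tau$ cancel in this expression. So, in a run with ideal answers, $w$ depends only on the procedure's coins and on $U_0,\dots,U_{j-1}$. Conditional on these, $U'=U_j\cdots U_\tau$ is Haar distributed on $\Gamma_j$.

**Error of an ideal answer.** With $\psi=\tilde w-\bar w$, the error is $\|\mathbb E_\mu[\psi(U'z)zz^\top]\|_F$. By convexity, its expected square is at most the maximum over types of

$$\mathbb E_{z,z'}\big[\langle z,z'\rangle^2\,\mathbb E_{U'}\psi(U'z)\psi(U'z')\big],\tag{10}$$

where $z,z'$ are independent samples of that type. Both lie in one $\Gamma_j$-orbit, which is a product of spheres. On this orbit, $\psi$ is even, has mean zero and satisfies $|\psi|\le1$.

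Expand $\psi$ in products of spherical harmonics. The addition formula gives

$$\mathbb E_{U'}\psi(U'z)\psi(U'z')=\sum_{\mathbf n}\|\psi_{\mathbf n}\|_2^2\prod_EP_{n_E}(t_E).$$

Here $E$ ranges over cells of positive mass, $t_E$ is the cosine between $z$ and $z'$ on $E$, and $P_n$ is the Gegenbauer polynomial for that cell with $P_n(1)=1$. Only total degrees of at least two occur.

Laplace's formula (Atkinson and Han, 2012, Ch. 2) states that $P_n(t)=\mathbb E(t+i\sqrt{1-t^2}\,X)^n$, where $X$ is a coordinate of a uniform unit vector in $\mathbb R^{|E|-1}$. Hence $|P_n|\le1$, $P_1(t)=t$, and $|P_n(t)|\le t^2+1/(D-1)$ for $n\ge2$.

Each product has either a factor of degree at least two or two factors of degree one. So the whole sum is at most $\sum_Et_E^2+1/(D-1)$.

Both $\langle z,z'\rangle$ and each $t_E$ are convex combinations of the $\langle\vartheta_i,\vartheta_i'\rangle$. Their second moments are thus at most $1/D$, and their fourth moments at most $3/D^2$. There are at most $r_0$ cells, so Cauchy–Schwarz bounds (10) by $5r_0/D^2$.

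The tolerance is $\eta=10r_0/D$. By Markov's inequality, each error exceeds $\eta$ with probability at most $1/(20r_0)$. There are at most $r_0$ selections, including the output. So all errors are at most $\eta$ with probability at least $0.95$.

**The output.** Let the oracle return the ideal answer whenever it is valid, and the exact answer otherwise. On the event above, the real and ideal runs coincide.

If the output has $|w|\ge p/2$, then $\|M(w)\|_F\ge p/(2\sqrt r)$. Since $b\ge6$, we get $\epsilon:=\eta/\|M(w)\|_F\le20/(pr_0)$. Therefore

$$A(w)\le(1+\epsilon)A(\bar w)+\epsilon\|T\|_F\le A(\bar w)+2\epsilon\|T\|_F\le\Big(\frac1L+\frac{160}{pr_0}\Big)A(g),$$

where $A(\bar w)$ and $A(g)$ are computed on the unrotated pool, which has the same value of $\mathrm{OPT}$. Substituting $r_0=r^{1/b}$ gives the stated bounds. By averaging, some fixed $U$ achieves probability at least $0.95$ over the procedure's coins alone. ∎
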